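\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Y}{\mathcal{Y}_2}
\newcommand{\QQ}{\underline{Q}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Area}{\operatorname{Area}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}
\title{Minimal surfaces as singularities of multiple-valued Dirichlet minimizing maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies which singularities a multiple-valued Dirichlet minimizing map into a closed Riemannian manifold $N$ can have. It proves that every closed embedded minimal surface in $N$, however unstable, is the image of a homogeneous $Q$-valued minimizer on $\R^3$ once $Q$ is large. These minimizers are inverses of branched coverings, and their existence characterizes minimal surfaces. As a consequence, singular sets of codimension exactly 3 occur for every target of dimension two or three, for every compact symmetric space of dimension at least two, and for an open dense set of metrics on every closed manifold of dimension at least five. The proof also exhibits the surface as a slice of a complete area minimizing submanifold of $\R^3\times N$.
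\end{abstract}

\tableofcontents

\section{Introduction}
Much of the regularity theory of harmonic maps comes down to deciding which tangent maps can occur. The basic theorem is that of Schoen and Uhlenbeck \cite{su1}. An energy minimizing map from an $m$-dimensional domain into a closed manifold $N$ is smooth off a set of dimension at most $m-3$, and the bound drops to $m-4$ if there is no nonconstant homogeneous minimizer from $\R^3$ into $N$. In \cite{su2} they verified this condition for the spheres $\Sp^k$, $k\ge3$. After further work of Lin and Wang \cite{lw}, the sharp result for spheres was recently found by Li:

\begin{theorem}[\cite{li}, Theorem 1.1]
Let $k\ge 3$. The singular set of an energy minimizing map from an $m$-dimensional manifold into $\Sp^k$ has dimension at most $m-\min\{k+1,7\}$.
\end{theorem}

For compact Lie groups with bi-invariant metrics the codimension is also at least four \cite{kr}. For the targets $\Sp^2$ and $\mathbb{CP}^k$, homogeneous minimizers on $\R^3$ do exist, but there are very few of them: their restrictions to the unit sphere are isometric embeddings \cite{bcl}, \cite{ggz}.

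The same questions can be asked for the $Q$-valued maps of Almgren \cite{af}. Here the singular set means the set where continuity fails, so a branch point at which the map is continuous is not counted. The following was proved for spheres by Zhu, who built on work of Chun-Chi Lin, and for general targets by Hirsch.

\begin{theorem}[\cite{zh}; \cite{hi}, Theorem 0.1]
A Dirichlet minimizing map $u\in\Y(\B^m_1(0),\QQ(N))$ is locally H\"older continuous outside a relatively closed set of dimension at most $m-3$.
\end{theorem}

The first open question in \cite{zh} is whether this is optimal, or whether there are improvements like those of \cite{su2} and \cite{lw}. Hirsch, Stuvard and Valtorta \cite{hsv} showed that the singular set is $(m-3)$-rectifiable. They also gave the example closest to our subject, a discontinuous two-valued minimizer from $\B^3_1(0)$ into a flat torus. In that example the topology of the boundary values forces the singularity.

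We will show that no topological obstruction is needed, and that the singularities in dimension three are at least as varied as the embedded minimal surfaces of the target. Let $\Sigma\subset N$ be a closed, connected, smoothly embedded surface. Let $\hS$ be $\Sigma$ itself if $\Sigma$ is orientable, and its orientable double cover otherwise. Let $f:\hS\to\Sigma\subset N$ be the natural map. A branched covering $\nu:\hS\to\Sp^2$ of degree $Q$ defines a homogeneous $Q$-valued map on $\R^3$ by
\begin{equation}\label{cone}
u_\nu(x)=\sum_{\nu(y)=x/|x|}[[f(y)]],
\end{equation}
where preimages are counted with multiplicity. The values of $u_\nu$ sweep out exactly $\Sigma$, and $u_\nu$ is its own tangent map at the origin. Our main result is the following.

\begin{theorem}\label{main}
Let $\Sigma$ be a closed, connected, embedded surface in a closed Riemannian manifold $N$. The following are equivalent.\\
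(1) $\Sigma$ is a minimal surface.\\
(2) There are branched coverings $\nu:\hS\to\Sp^2$ of arbitrarily large degree such that $u_\nu$ is Dirichlet minimizing in $\R^3$ as a map into $N$.\\
When these hold, the coverings can be chosen holomorphic, and such that in every ball $u_\nu$ is the only minimizer with its boundary values.
\end{theorem}

There is no condition on the codimension, genus, homology class or Morse index of $\Sigma$. For example, by Lawson's construction \cite{la}, the round $\Sp^3$ has minimizing tangent maps on $\R^3$ whose images are surfaces of any given genus. Combining Theorem \ref{main} with existence theorems for minimal surfaces, we answer Zhu's question for most targets at once.

\begin{theorem}\label{opt}
Let $N$ be a closed connected Riemannian manifold of dimension at least two. Assume one of the following.\\
(a) $\dim N\le 3$.\\
(b) $N$ is a symmetric space.\\
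(c) $\dim N\ge5$, and the metric belongs to a certain open dense subset of the space of smooth metrics on $N$.\\
(d) $\dim N=4$, one of $H_2(N;\mathbb{Z})$, $H_2(N;\mathbb{Z}_2)$ is nonzero, and the metric belongs to such a subset.\\
Then there is $Q_0$ such that for all $Q\ge Q_0$ and $m\ge 3$, some Dirichlet minimizing map in $\Y(\B^m_1(0),\QQ(N))$ has singular set $\B_1^m(0)\cap(\{0\}\times\R^{m-3})$.
\end{theorem}

The argument has a counterpart for the area functional.

\begin{theorem}\label{area}
Let $\Sigma$ be a closed, connected, embedded minimal surface in $N$. There is a complete, smooth, properly embedded three-dimensional submanifold $M\subset\R^3\times N$, calibrated by a smooth exact form, such that $M\cap(\{0\}\times N)=\{0\}\times\Sigma$. It is a line bundle over $\Sigma$.
\end{theorem}

The main idea is to make $\nu$ oscillate. Multiplying the area form of $\hS$ by $\nu$ gives an $\R^3$-valued two-form of length one. If this form is exact, it yields a sharp lower bound for the energy of maps into $\Sigma$. If in addition $\nu$ oscillates rapidly, the form has a uniformly small primitive. Such a primitive can be cut off in a thin tube around $\Sigma$ without spoiling the bound, and in a thin tube only the vanishing of the mean curvature matters. The bound then holds for all maps into $N$.

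Several ingredients come from earlier work. For $N=\Sigma=\Sp^2$ and $\nu$ the identity, our lower bound is the one used by F.-H. Lin \cite{lin} for $x/|x|$. Cutting off a calibration through its primitive is in the spirit of Lawlor \cite{lr}. For holomorphic $\nu$, the maps (\ref{cone}) are multivalued harmonic morphisms into $\Sigma$ of the kind studied in \cite{gw}. The oscillation is produced with Latt\`es maps \cite{mi} and Hersch's balancing argument \cite{he}. The submanifold $M$ is an analogue of the special Lagrangian normal bundle of a minimal surface in $\R^3$ \cite{hl}, and we pass from energy to area by a quaternion argument of Nance \cite{na}.

Some questions are left open. One is whether Theorem \ref{opt} holds for every closed target of dimension at least two. Our calibration needs the surface to be embedded, which is the reason for the restrictions in (c) and (d). Another is the least number of values needed for a given surface. We give no explicit upper bound, and Remark \ref{lower} shows that the number must depend on the surface.

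\section{Preliminaries}
Our notation follows \cite{zh} and \cite{af}. A modern account of the theory is \cite{ds1}. We embed $N$ isometrically in $\R^n$. The space of unordered $Q$-tuples $\sum_{l=1}^Q[[z_l]]$ of points of $N$ is denoted by $\QQ(N)$, and $\Y(U,\QQ(N))$ is the corresponding Sobolev space on $U\subset\R^m$. A map $v=\sum_l[[v_l]]$ in this space has approximate differentials $Dv_l(x):\R^m\to T_{v_l(x)}N$ at almost every $x$, and
$$\Dir(v;U)=\int_U\sum_l|Dv_l|^2\,dx .$$
A map is Dirichlet minimizing in $U$ if, on each ball compactly contained in $U$, it belongs to $\Y$ and has least energy among maps into $\QQ(N)$ with the same trace.

Throughout, $\Sigma$, $\hS$ and $f$ are as in the introduction. We orient $\hS$ and give it the metric induced by $f$, with area form $\vol$. If $\Sigma$ is not orientable, $\tau$ is the deck transformation of $\hS$, an isometry which reverses orientation. The sphere $\Sp^2$ is oriented by its outer normal. Holomorphic means weakly conformal and orientation preserving.

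We now list the known results that will be used.

\begin{theorem}[\cite{af}; \cite{ds1}, Chapter 2]
There are a bi-Lipschitz embedding $\xi$ of $\QQ(\R^n)$ into a Euclidean space and a Lipschitz retraction $\rho$ of that space onto the image of $\xi$. A map $v$ belongs to $\Y$ if and only if $\xi\circ v\in W^{1,2}$.
\end{theorem}

\begin{remark}\label{rem}
Two facts about $W^{1,2}$ carry over by composing with $\xi$ and $\xi^{-1}\circ\rho$.\\
(1) A bounded map of finite energy on a ball, which is locally Lipschitz off a closed $\mathcal{H}^{m-1}$-null set, belongs to $\Y$.\\
(2) If $B$ is a ball and $v\in\Y(B,\QQ(\R^n))$, there are maps $v^\lambda:B\to\QQ(\R^n)$ with $\operatorname{Lip}(v^\lambda)\le C\lambda$ and $\lambda^2\mathcal{L}^m(\{v^\lambda\ne v\})\to0$ as $\lambda\to\infty$. See \cite{eg}, \S6.6.3.
\end{remark}

\begin{theorem}[\cite{ds2}, Theorem 2.1]\label{stokes}
The graph of a Lipschitz map $v:B\to\QQ(\R^n)$ has no boundary in $B\times\R^n$. That is, $\int_B\sum_l(\mathrm{id},v_l)^*d\Lambda=0$ for every smooth $(m-1)$-form $\Lambda$ with compact support in $B\times\R^n$.
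\end{theorem}

\begin{theorem}[\cite{he}]\label{hersch}
For $a\in\R^3$ with $|a|<1$, let $T_a$ be the M\"obius transformation
$$T_a(\theta)=a+(1-|a|^2)\frac{\theta+a}{|\theta+a|^2}$$
of $\Sp^2$. For every finite measure $\sigma$ on $\Sp^2$ without atoms there is such an $a$ with $\int T_a\,d\sigma=0$.
\end{theorem}

\begin{theorem}[\cite{wi}]\label{witt}
Let $X$ be a closed connected Riemann surface with an antiholomorphic involution $\tau$ without fixed points. There is a holomorphic map $G:X\to\Sp^2$ with $G\circ\tau=-G$.
\end{theorem}

Witt's statement is that $-1=a^2+b^2$ for some meromorphic functions with $a\circ\tau=\bar a$ and $b\circ\tau=\bar b$. Then $G=a+ib$ satisfies $G\circ\tau=-1/\overline{G}$, which is the condition above in a stereographic coordinate. Such a map is never constant.

The last theorem is needed only for Theorem \ref{opt}. Generic is meant in the sense of Baire category among smooth metrics.

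\begin{theorem}\label{exist}
Let $N$ be a closed Riemannian manifold.\\
(1) If $\dim N=3$, it contains a closed embedded minimal surface \cite{pi}.\\
(2) If $\dim N\ge4$, it contains a closed branched minimal surface \cite{sau}, \cite{cz}, \cite{ex}.\\
(3) If $\dim N\ge5$ and the metric is generic, the image of every closed connected branched minimal surface is an embedded surface (\cite{mo}, Chapter 5; see also \cite{w2}, Corollary 18).\\
(4) If the metric is generic, every two-dimensional cycle which minimizes area in its integral or mod 2 homology class is supported on an embedded minimal surface (\cite{w2}, \S12).\\
(5) If the metric is generic, no closed embedded minimal surface has a nonzero Jacobi field \cite{w1}.
\end{theorem}

Part (2) is the theorem of Sacks and Uhlenbeck \cite{sau} when the universal cover of $N$ is not contractible. For aspherical $N$ it comes from the recent preprints \cite{cz} (dimensions four and five) and \cite{ex} (all dimensions).

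\section{Some Remarks on Inverses of Branched Coverings}
By a branched covering we mean a continuous map $\nu:\hS\to\Sp^2$ which is a local diffeomorphism off finitely many ramification points, and is topologically equivalent to some $z\mapsto z^q$ near each of them. There is a unique complex structure on $\hS$ which makes $\nu$ holomorphic. For $F:\hS\to N$, let $e(F,\nu)$ be the Dirichlet integral of $F$ in this structure. By conformal invariance, $e(F,\nu)$ is the energy on $\Sp^2$ of the map $\theta\mapsto\sum_{\nu(y)=\theta}[[F(y)]]$. Hence
$$\Dir(u_\nu;\B^3_R(0))=R\,e(f,\nu).$$

Suppose that $\nu$ is holomorphic for the induced metric. Then $e(f,\nu)=2\Area(\hS)$. The map $u_\nu$ is continuous away from the origin, and off finitely many rays it is locally a sum of $Q$ smooth maps. By Remark \ref{rem}(1) it belongs to $\Y$ on every ball.

We begin with the implication (2)$\Rightarrow$(1) of Theorem \ref{main}.

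\begin{proposition}\label{conv}
Let $\gamma$ be the genus of $\hS$, and let $\nu$ be a branched covering of degree $Q\ge\gamma$. If $u_\nu$ is Dirichlet minimizing in $\R^3$, then $\Sigma$ is minimal.
\end{proposition}

\begin{proof}
Let $X$ denote $\hS$ with the complex structure defined by $\nu$. We will use two kinds of variations $(f_s,\nu_s)$ of $(f,\nu)$. Fix a nonzero function $0\le\eta\in C^\infty_c(0,1)$, put $s(r)=\epsilon\eta(r)$, and define the comparison map
$$v(r\theta)=\sum_{\nu_{s(r)}(y)=\theta}[[f_{s(r)}(y)]].$$
In both cases $v$ will be locally a sum of smooth maps off finitely many Lipschitz curves, and its radial derivative will contribute $O(\epsilon^2)$ to the energy. So $v\in\Y$, and
$$\Dir(v;\B_1^3(0))=\int_0^1e(f_{s(r)},\nu_{s(r)})\,dr+O(\epsilon^2).$$
Since $\epsilon$ may have either sign, minimality gives
\begin{equation}\label{crit}
\frac{d}{ds}\Big|_{s=0}e(f_s,\nu_s)=0.
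\end{equation}

First take $\nu_s=\nu$, and let $f_s$ be a smooth variation of $f$ supported away from the ramification points. The two properties of $v$ are clear. By (\ref{crit}), $f$ is harmonic on $X$ off a finite set. It is continuous and has finite energy, so it is smooth and harmonic on all of $X$ by the removable singularity theorem (\cite{sau}, Theorem 3.6). Its Hopf differential $h\,dz^2$, where $h=f_z\cdot f_z$, is therefore holomorphic.

Next consider a ramification point. Choose a stereographic coordinate on $\Sp^2$ and a holomorphic coordinate $z$ on $X$, defined for $|z|<2$, in which $\nu=z^q$. Let $\varphi$ be a smooth function with compact support in $\{|z|<2\}$ which equals one for $|z|\le1$. Given $\lambda\in\mathbb{C}$ and $0\le j\le q-2$, take $f_s=f$ and
$$\nu_s=z^q+s\lambda z^j\varphi(z),$$
with $\nu_s=\nu$ outside the chart. For small $s$ this is a branched covering of degree $Q$. Its critical values in the chart are those of the polynomial $z^q+s\lambda z^j$, and they depend in a Lipschitz way on $s$. Moreover $\|(d\nu_s)^{-1}\|^2\det d\nu_s\le2$ at regular points. Differentiating $\nu_{s(r)}(y)=\theta$ in $r$ and changing variables from $\theta$ to $z$, we get
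$$\int_{\Sp^2}\sum_l|\partial_rv_l|^2\le C|s'(r)|^2.$$
So (\ref{crit}) applies.

The Beltrami coefficient of $\nu_s$ is supported in $\{1\le|z|<2\}$, and equals
$$\mu_s=\frac{s\lambda}{q}z^{j-q+1}\varphi_{\bar z}+O(s^2).$$
In the structure defined by $\nu_s$, the energy density of $f$ with respect to $d\mathcal{L}^2(z)$ is
$$4\,\frac{(1+|\mu_s|^2)|f_z|^2-2\re(\mu_sh)}{1-|\mu_s|^2}.$$
Write $h=\sum h_kz^k$. Then (\ref{crit}) and the residue theorem give
$$0=-\frac8q\re\Big(\lambda\int z^{j-q+1}h\,\varphi_{\bar z}\,d\mathcal{L}^2\Big)=\frac{8\pi}{q}\re(\lambda h_{q-2-j}).$$
As $\lambda$ and $j$ are arbitrary, $h$ vanishes to order at least $q-1$.

By the Riemann--Hurwitz formula, the Hopf differential has at least $2Q+2\gamma-2$ zeros, counted with multiplicity. A nonzero holomorphic quadratic differential has $4\gamma-4$ zeros, which is fewer. So the Hopf differential vanishes. Off a finite set, $f$ is then a conformal harmonic immersion, and hence the mean curvature of $\Sigma$ is zero.
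\end{proof}

\section{Null Lagrangians for Multiple-Valued Maps}
\begin{lemma}\label{null}
Let $u,v:\R^m\to\QQ(N)$ be locally in $\Y$ and agree outside a ball $B$. If $\alpha$ is a smooth one-form on $N$ and $\kappa$ is a smooth closed $(m-2)$-form on $\R^m$, then
$$\int_B\sum_l\kappa\wedge u_l^*d\alpha=\int_B\sum_l\kappa\wedge v_l^*d\alpha .$$
\end{lemma}

\begin{proof}
Extend $\alpha$ to a compactly supported form on $\R^n$. Choose a larger ball $B'$ and $\eta\in C_c^\infty(B')$ with $\eta=1$ on $B$, and put $\Lambda=\eta\kappa\wedge\alpha$. Each term of $d\Lambda$ contains at most two differentials of the target variables. So for every $Q$-valued Sobolev function $w$,
$$\Big|\sum_l(\mathrm{id},w_l)^*d\Lambda\Big|\le C(1+|Dw|^2).$$
Apply Theorem \ref{stokes} to the Lipschitz maps $v^\lambda$ of Remark \ref{rem}(2) on $B'$. The integrands for $v^\lambda$ and $v$ agree almost everywhere on $\{v^\lambda=v\}$. On the complement, the integrals of both tend to zero. Hence $\int_{B'}\sum_l(\mathrm{id},v_l)^*d\Lambda=0$. The same is true for $u$, and the lemma follows by subtraction.
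\end{proof}

\begin{definition}
Given smooth one-forms $\alpha_1,\alpha_2,\alpha_3$ on $N$, a point $z\in N$, and a linear map $A:\R^m\to T_zN$ with $m\ge3$, set
$$L_z(A)=d\alpha_1(Ae_2,Ae_3)+d\alpha_2(Ae_3,Ae_1)+d\alpha_3(Ae_1,Ae_2).$$
We call $L$ a calibration if $2L_z(A)\le|A|^2$ for all $z$ and $A$. A map $u$ is calibrated by $L$ if $2L_{u_l}(Du_l)=|Du_l|^2$ almost everywhere, for every $l$.
\end{definition}

Since $L_z(A)$ depends only on the restriction of $A$ to $\R^3$, it is enough to check the inequality for $m=3$.

\begin{theorem}\label{calmin}
Suppose that $u:\R^m\to\QQ(N)$ is locally in $\Y$ and is calibrated by a calibration $L$. Then $u$ is Dirichlet minimizing. In any ball, every minimizer with the same trace as $u$ is also calibrated by $L$.
\end{theorem}

\begin{proof}
Let $v$ be a competitor in a ball $B$, extended by $u$ outside $B$. Use Lemma \ref{null} with $\alpha=\alpha_i$ and $\kappa=dx^i\wedge dx^4\wedge\dots\wedge dx^m$, and sum over $i=1,2,3$. This gives
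$$\Dir(u;B)=2\int_B\sum_lL_{u_l}(Du_l)=2\int_B\sum_lL_{v_l}(Dv_l)\le\Dir(v;B).$$
Equality holds only if $v$ is calibrated.
\end{proof}

Note that $v$ may have arbitrary discontinuities. This is why we use exact forms on $N$ rather than closed ones.

\section{Calibration Inequality}
From now on, $\Sigma$ is minimal. Let $P$ be the nearest point projection onto $\Sigma$, defined on a tubular neighborhood in $N$. At a point $z$ of this neighborhood, let $V_z=\ker dP_z$ and let $H_z$ be its orthogonal complement in $T_zN$. Let $J(z)>0$ be the factor by which $dP_z:H_z\to T_{P(z)}\Sigma$ multiplies area.

\begin{lemma}\label{tube}
There is $\delta>0$ such that $P$ is smooth near $\{\dist(\cdot,\Sigma)\le\delta\}$, and on this set
$$\|dP_z\|\le2,\qquad J(z)\le1+\frac{\dist(z,\Sigma)^2}{2\delta^2}.$$
\end{lemma}

\begin{proof}
On $\Sigma$ we have $\|dP\|=1$ and $J=1$. Let $e$ be a local unit normal field, and put $F_t(y)=\exp_y(te(y))$ for $y\in\Sigma$. The Jacobian of $F_t$ is
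$$1+t\operatorname{div}_\Sigma e+O(t^2)=1+O(t^2),$$
because $\Sigma$ is minimal. The planes $dF_t(T_y\Sigma)$ and $H_{F_t(y)}$ coincide at $t=0$. So they make an angle $O(t)$, and orthogonal projection from the first to the second multiplies area by $1+O(t^2)$. Since $P\circ F_t$ is the identity, it follows that $J(F_t(y))=1+O(t^2)$.

Thus the smooth function $J$ has zero differential along $\Sigma$, and $J\le1+K\dist(\cdot,\Sigma)^2$ near $\Sigma$ for some $K$. Any sufficiently small $\delta$ with $2K\delta^2\le1$ will do.
\end{proof}

Fix this $\delta$, and put $s(z)=\dist(z,\Sigma)^2/\delta^2$. Define $\chi=\psi(s)$, where
$$\psi(s)=\begin{cases}\exp\big(-s/(1-s)\big)& 0\le s<1\\ 0& s\ge1.\end{cases}$$
Then $\chi$ is smooth on $N$. For $s\le1$ we have $\psi(s)\le1-s$ and $|\psi'(s)|\le4/e<2$. So on $\{s\le1\}$,
\begin{equation}\label{chi}
0\le\chi J\le(1-s)(1+s/2)\le1-s/2,\qquad|d\chi|\le4\sqrt s/\delta .
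\end{equation}

\begin{theorem}[Calibration Inequality]\label{ineq}
Let $\nu=(\nu_1,\nu_2,\nu_3):\hS\to\Sp^2$ be smooth. Suppose that there are smooth one-forms $\beta_i$ on $\Sigma$ with
\begin{equation}\label{beta}
f^*d\beta_i=\nu_i\,\vol,\qquad|\beta_i|\le\delta/100,\qquad i=1,2,3.
\end{equation}
Then the forms $\alpha_i=\chi P^*\beta_i$, extended by zero, define a calibration $L$ on $N$. A nonzero linear map $A:\R^3\to T_zN$ satisfies $2L_z(A)=|A|^2$ if and only if $z=f(y)$ for some $y\in\hS$ and
\begin{equation}\label{equal}
A^Th_1\times A^Th_2=\tfrac12|A|^2\nu(y).
\end{equation}
Here $(h_1,h_2)$ is the image under $df$ of a positive orthonormal basis of $T_y\hS$.
\end{theorem}

\begin{proof}
If $s(z)\ge1$, then $L_z=0$ and there is nothing to prove. Let $s=s(z)<1$, and write $A=A_H+A_V$ according to $T_zN=H_z\oplus V_z$. We estimate separately the contributions of the two terms in
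$$d\alpha_i=\chi P^*d\beta_i+d\chi\wedge P^*\beta_i .$$

Let $h_1,h_2$ be an orthonormal basis of $H_z$, and put $a_j=A^Th_j\in\R^3$, so that $|A_H|^2=|a_1|^2+|a_2|^2$. By (\ref{beta}), the vector with components $P^*d\beta_i(h_1,h_2)$ equals $J\theta$ for some unit vector $\theta$. The first term therefore contributes
$$\chi J\,\theta\cdot(a_1\times a_2)\le\tfrac12(1-s/2)|A_H|^2$$
to $L_z(A)$.

Regard $b=d\chi\circ A$ and $c_i=P^*\beta_i\circ A$ as vectors in $\R^3$. The gradient of $\chi$ is tangent to the normal geodesics of $\Sigma$, and $P$ is constant along these. So $d\chi$ vanishes on $H_z$, while $P^*\beta_i$ vanishes on $V_z$. By (\ref{chi}), (\ref{beta}) and Lemma \ref{tube},
$$|b|\le\frac{4\sqrt s}{\delta}|A_V|,\qquad|c_i|\le\frac{\delta}{50}|A_H|.$$
The second term contributes
$$\sum_{i=1}^3(b\times c_i)\cdot e_i\le\tfrac14\sqrt s\,|A_H||A_V|\le\tfrac18\big(s|A_H|^2+|A_V|^2\big).$$
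Adding the two estimates, we obtain
$$2L_z(A)\le(1-s/4)|A_H|^2+\tfrac14|A_V|^2\le(1-s/4)|A|^2 .$$

So $L$ is a calibration, and equality with $A\ne0$ requires $z\in\Sigma$. At $z=f(y)$ we have $\chi=J=1$ and $d\chi=0$. With the basis in the statement, $L_z(A)=\nu(y)\cdot(a_1\times a_2)$. Since $|a_1\times a_2|\le\frac12|A|^2$, equality is equivalent to (\ref{equal}).
\end{proof}

\section{Oscillating Meromorphic Functions}
We now look for holomorphic maps $\nu$ which satisfy (\ref{beta}). In this section weak convergence means weak-$*$ convergence in $L^\infty$.

\subsection{Latt\`es Maps}
\begin{lemma}\label{lattes}
There are holomorphic maps $R_j:\Sp^2\to\Sp^2$ of degree $j^2$, for $j=1,3,5,\dots$, and a probability measure $\sigma$ on $\Sp^2$ without atoms, with the following properties.\\
(1) $R_j(-\theta)=-R_j(\theta)$.\\
(2) If $G:\hS\to\Sp^2$ is nonconstant and holomorphic and $F\in C(\Sp^2)$, then $F\circ R_j\circ G$ converges weakly to the constant $\int F\,d\sigma$.
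\end{lemma}

\begin{proof}
Let $E=\mathbb{C}/(\mathbb{Z}+i\mathbb{Z})$. The quotient of $E$ by $z\mapsto-z$ is a Riemann sphere. The antiholomorphic involution $\iota(z)=\bar z+(1+i)/2$ of $E$ commutes with $z\mapsto -z$, so it descends to this quotient. It has no fixed point there, because $\iota(z)-z$ has real part $1/2$ and $\iota(z)+z$ has imaginary part $1/2$. Every antiholomorphic involution of the sphere without fixed points is conjugate to the antipodal map by a M\"obius transformation. We may therefore choose the quotient map $\wp:E\to\Sp^2$ so that $\wp\circ\iota=-\wp$, as maps into $\Sp^2\subset\R^3$.

Define $R_j$ by $R_j(\wp(z))=\wp(jz)$. It has degree $j^2$. Multiplication by an odd integer commutes with $\iota$, which gives (1).

Let $\sigma$ be the image of Lebesgue measure on $E$ under $\wp$. All but finitely many points of $\hS$ have a neighborhood with a holomorphic coordinate $z$ in which $G=\wp(z)$. There $F\circ R_j\circ G=(F\circ\wp)(jz)$. The function $F\circ\wp$ is doubly periodic, so this sequence converges weakly to its mean $\int F\,d\sigma$. Since the sequence is uniformly bounded, (2) follows.
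\end{proof}

\subsection{Balancing}
\begin{lemma}\label{balance}
There are holomorphic maps $\nu^j:\hS\to\Sp^2$, with degrees tending to infinity, such that $\int_{\hS}\nu^j\,\vol=0$ and $\nu^j\rightharpoonup0$. If $\Sigma$ is not orientable, they also satisfy $\nu^j\circ\tau=-\nu^j$.
\end{lemma}

\begin{proof}
Case 1. $\Sigma$ is not orientable.\\
Take $G$ from Theorem \ref{witt} and put $\nu^j=R_j\circ G$. These maps are odd under the isometry $\tau$, so they have mean zero. Their weak limit is constant by Lemma \ref{lattes}, and hence it is zero.

Case 2. $\Sigma$ is orientable.\\
Take any nonconstant holomorphic map $G:\hS\to\Sp^2$. Let $\sigma_j$ be the image of the normalized area measure under $R_j\circ G$. These measures have no atoms, and they converge to $\sigma$ by Lemma \ref{lattes}. By Theorem \ref{hersch} there are points $a_j$ with $\int T_{a_j}\,d\sigma_j=0$. After passing to a subsequence, $a_j\to a$.

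If $|a|=1$, then $T_{a_j}\to a$ locally uniformly on $\Sp^2\setminus\{-a\}$. Since $\sigma(\{-a\})=0$, we would get $\int T_{a_j}\,d\sigma_j\to a\ne0$. Therefore $|a|<1$, and $T_{a_j}\to T_a$ uniformly. The maps $\nu^j=T_{a_j}\circ R_j\circ G$ have mean zero and converge weakly to the constant $\int T_a\,d\sigma$. So this constant is zero.
\end{proof}

\subsection{Small Primitives}
Let $\zeta\in C^\infty(\hS)$ have mean zero, and assume $\zeta\circ\tau=-\zeta$ if $\Sigma$ is not orientable. Let $w$ be the solution of $\Delta w=\zeta$ with mean zero. Then $d{*dw}=\zeta\,\vol$. In the nonorientable case $w\circ\tau=-w$ and $\tau$ reverses orientation, so $*dw$ is invariant under $\tau$. In both cases we obtain a smooth one-form $\beta[\zeta]$ on $\Sigma$ with
\begin{equation}\label{prim}
f^*\beta[\zeta]=*dw,\qquad f^*d\beta[\zeta]=\zeta\,\vol .
\end{equation}

\begin{theorem}\label{small}
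There are holomorphic maps $\nu:\hS\to\Sp^2$ of arbitrarily large degree for which (\ref{beta}) has a solution. In the nonorientable case they satisfy $\nu\circ\tau=-\nu$.
\end{theorem}

\begin{proof}
Let $\nu^j$ be as in Lemma \ref{balance}, and let $w^j$ be the $\R^3$-valued solution of $\Delta w^j=\nu^j$ with mean zero. Since $|\nu^j|=1$, the sequence $w^j$ is bounded in $W^{2,4}(\hS)$, and so it is precompact in $C^1(\hS)$. Since $\nu^j\rightharpoonup0$, every limit is harmonic with mean zero. Hence $w^j\to0$ in $C^1$. For large $j$, take $\nu=\nu^j$ and $\beta_i=\beta[\nu_i]$.
\end{proof}

\section{Minimality and Uniqueness}
Fix a map $\nu$ given by Theorem \ref{small}, of degree $Q$. Let $L$ be the calibration of Theorem \ref{ineq}, and write $u=u_\nu$.

\subsection{Minimality}
\begin{theorem}\label{minimal}
The map $u$ is calibrated by $L$. In particular it is Dirichlet minimizing in $\R^3$.
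\end{theorem}

\begin{proof}
Let $\theta=x/|x|$ be a regular value of $\nu$, and let $\nu(y)=\theta$. The corresponding branch of $u$ near $x$ is the composition of the radial projection, a local inverse of $\nu$, and $f$. Its differential $A$ vanishes on $\theta$. It maps $\theta^\perp$ conformally onto $df(T_y\hS)$ and preserves orientation. Hence $A^Th_1$ and $A^Th_2$ are orthogonal, have length $|A|/\sqrt2$, and form a positive basis of $\theta^\perp$. Their cross product is $\frac12|A|^2\theta$, which is (\ref{equal}). Now apply Theorem \ref{calmin}.
\end{proof}

\subsection{Uniqueness}
\begin{theorem}\label{unique}
Let $B\subset\R^3$ be a ball, and let $v\in\Y(B,\QQ(N))$ have the same trace and the same energy as $u$. Then $v=u$ almost everywhere.
\end{theorem}

\begin{proof}
By Theorem \ref{calmin}, $v$ is calibrated. So almost everywhere, each branch with $Dv_l\ne0$ lies on $\Sigma$ and satisfies (\ref{equal}). Define a finite measure $\mu_v$ on $B\times\hS$ by
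$$\int\Phi\,d\mu_v=\int_B\sum_l|Dv_l(x)|^2\sum_{f(y)=v_l(x)}\Phi(x,y)\,dx .$$
Define $\mu_u$ in the same way, and put $\mu=\mu_v-\mu_u$. We claim that $\mu=0$.

Let $\zeta$ be as in (\ref{prim}), let $\alpha=\chi P^*\beta[\zeta]$, and let $\phi\in C^\infty(\R^3)$. At points of $\Sigma$ we have $d\alpha=P^*d\beta[\zeta]$. So if $f(y)=v_l(x)$, then (\ref{equal}) gives
$$d\phi\wedge v_l^*d\alpha=\tfrac12|Dv_l|^2\,\zeta(y)\,\nu(y)\cdot\nabla\phi(x)\,dx^1\wedge dx^2\wedge dx^3.$$
The same formula holds for $u$. Apply Lemma \ref{null} with $\kappa=d\phi$, taking for $\phi$ the real and imaginary parts of $e^{ip\cdot x}$, where $p\in\R^3\setminus\{0\}$. We get
\begin{equation}\label{kin}
\int\zeta(y)\,\big(p\cdot\nu(y)\big)\,e^{ip\cdot x}\,d\mu(x,y)=0 .
\end{equation}
In the nonorientable case (\ref{kin}) also holds when $\zeta\circ\tau=\zeta$, because $\mu$ is invariant under $\tau$ and $\nu$ is odd. So in both cases it holds for every smooth $\zeta$ with mean zero.

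Let $m_p$ be the projection of $e^{ip\cdot x}\mu$ to $\hS$. This is a finite complex measure, and (\ref{kin}) says that
$$(p\cdot\nu)\,m_p=c(p)\,\vol$$
for some constant $c(p)$. Since $\nu$ is onto and has finitely many critical points, $p\cdot\nu$ has a zero at which its differential does not vanish. Thus $1/|p\cdot\nu|$ is not integrable. As $m_p$ is finite, this forces $c(p)=0$. Hence $m_p$ is concentrated on $\{p\cdot\nu=0\}$.

For each $y$, the set of $p$ with $p\cdot\nu(y)=0$ is a plane. By Fubini's theorem, $|\mu|(B\times\{p\cdot\nu=0\})=0$ for almost every $p$. So $m_p=0$ for almost every $p$. Uniqueness of the Fourier transform now gives $\mu=0$, as claimed.

It follows that for almost every $x\in B$,
$$\sum_l|Dv_l(x)|^2\,[[v_l(x)]]=\sum_l|Du_l(x)|^2\,[[u_l(x)]]$$
as measures on $N$. The map $f$ is injective on each fiber of $\nu$; in the nonorientable case this is because $\nu$ is odd. So for almost every $x$ the $Q$ points $u_l(x)$ are distinct, and all $Du_l(x)$ are nonzero. Each of these points must occur among the $Q$ values of $v(x)$. Therefore $v(x)=u(x)$.
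\end{proof}

\subsection{Proof of Theorem \ref{main}}
Proposition \ref{conv} shows that (2) implies (1). Theorems \ref{small} and \ref{minimal} show that (1) implies (2), with holomorphic coverings. The last assertion is Theorem \ref{unique}. \qed

\section{Area Minimizing Submanifolds of $\R^3\times N$}
\begin{lemma}\label{comass}
If $\alpha_1,\alpha_2,\alpha_3$ define a calibration $L$, then the exact form
$$\Omega=dx^1\wedge dx^2\wedge dx^3+\sum_{i=1}^3dx^i\wedge d\alpha_i$$
has comass at most one on $\R^3\times N$.
\end{lemma}

\begin{proof}
Graphs of linear maps $A:\R^3\to T_zN$ are dense among three-planes. So it is enough to prove
$$|1+L_z(A)|\le\sqrt{\det(I+A^TA)}.$$
Choose a positive orthonormal basis $e_1',e_2',e_3'$ of $\R^3$ and orthonormal vectors $h_i$ with $Ae_i'=\lambda_ih_i$. If $\dim N=2$, take $h_3=0$ and $\lambda_3=0$. For $t\in\R^3$ define $A_t$ by $A_te_i'=t_ih_i$. Since the forms $d\alpha_i$ are alternating, $L_z(A_t)=\sum_{i<j}c_{ij}t_it_j$ for some numbers $c_{ij}=c_{ji}$.

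We have $2L_z(A_t)\le|t|^2$ for all $t$. So the matrix with ones on the diagonal and entries $-c_{ij}$ off the diagonal is positive semidefinite. It is therefore the Gram matrix of three unit imaginary quaternions $q_1,q_2,q_3$, and $\re(q_iq_j)=c_{ij}$ for $i\ne j$. Expanding the products, we find
$$1+L_z(A)=\frac12\re\Big(\prod_{i=1}^3(1+\lambda_iq_i)+\prod_{i=1}^3(1-\lambda_iq_i)\Big).$$
Both products have norm $\prod_i(1+\lambda_i^2)^{1/2}=\sqrt{\det(I+A^TA)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{area}]
Take $\nu$ from Theorem \ref{small} and $\alpha_i$ from Theorem \ref{ineq}. Let $M$ be the image of
$$\Psi:\R\times\hS\to\R^3\times N,\qquad\Psi(t,y)=(t\nu(y),f(y)).$$
The line $\R\nu(y)$ depends only on $f(y)$. So $M$ is the total space of a smooth line subbundle of $\R^3\times\Sigma$. It is properly embedded and complete, and its zero section is $\{0\}\times\Sigma$. In the nonorientable case $\Psi$ identifies $(t,y)$ with $(-t,\tau(y))$. This identification preserves $dt\wedge\vol$, so $M$ is oriented in both cases.

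Since $\nu$ is holomorphic, $\Psi$ induces the metric $dt^2+(1+\frac12t^2|d\nu|^2)g_{\hS}$. By (\ref{beta}),
$$\Psi^*\Omega=\tfrac12t^2|d\nu|^2\,dt\wedge\vol+\sum_id(t\nu_i)\wedge\nu_i\,\vol=\big(1+\tfrac12t^2|d\nu|^2\big)\,dt\wedge\vol .$$
This is the volume form of the induced metric. By Lemma \ref{comass}, $\Omega$ calibrates $M$.
\end{proof}

\section{$\dim(\mbox{singular set})=m-3$}
\begin{corollary}\label{cyl}
Let $\Sigma$ be a closed, connected, embedded minimal surface in $N$. There is $Q_0$ such that for all $Q\ge Q_0$ and $m\ge3$, there is a homogeneous Dirichlet minimizing map from $\R^m$ into $\QQ(N)$ with image $\Sigma$ and singular set $\{0\}\times\R^{m-3}$.
\end{corollary}

\begin{proof}
Take $\nu$ from Theorem \ref{small}, let $Q_0$ be its degree, and fix $z_0\in\Sigma$. For $(x,x')\in\R^3\times\R^{m-3}$ put
$$u(x,x')=u_\nu(x)+(Q-Q_0)[[z_0]].$$
Constant branches satisfy the calibration equality, and $u$ does not depend on $x'$. So $u$ is calibrated by Theorem \ref{minimal}, and minimizing by Theorem \ref{calmin}. It is continuous where $x\neq0$. It is nonconstant and homogeneous of degree zero in $x$, so no representative is continuous at a point with $x=0$.
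\end{proof}

\begin{remark}\label{lower}
The degree of $\nu$ cannot be bounded in terms of $N$ alone. Let $N=\Sp^k$, and suppose that $\nu$ is holomorphic of degree $Q$ and $u_\nu$ is minimizing. As in \cite{su2}, vary each branch $u_l$ by the field $\eta(|x|)(a-(a\cdot u_l)u_l)$, where $\eta\in C_c^\infty(0,\infty)$. Summing the second variations over an orthonormal basis of vectors $a\in\R^{k+1}$ gives
$$4\pi kQ\int_0^\infty r^2\eta'(r)^2\,dr\ge2(k-2)\Area(\hS)\int_0^\infty\eta(r)^2\,dr .$$
The sharp constant in Hardy's inequality is $1/4$, so $\pi kQ\ge2(k-2)\Area(\hS)$. On the other hand, $\Sp^3$ contains embedded minimal surfaces of arbitrarily large area \cite{wy}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{opt}]
By Corollary \ref{cyl}, it is enough to find one closed embedded minimal surface in $N$.

(a) If $\dim N=2$, take $\Sigma=N$. If $\dim N=3$, use Theorem \ref{exist}(1).

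(b) A compact symmetric space of rank one and dimension at least two contains a totally geodesic $\Sp^2$ or $\mathbb{RP}^2$. In higher rank a maximal flat is an embedded totally geodesic torus, and we take a closed two-dimensional subtorus of it.

(c), (d) Let $\mathcal{U}$ be the set of metrics on $N$ which admit a closed embedded minimal surface without nonzero Jacobi fields. By the implicit function theorem, $\mathcal{U}$ is open. In case (c), it contains all generic metrics by Theorem \ref{exist}(2), (3) and (5). In case (d), the same follows by minimizing area in a nonzero homology class and using Theorem \ref{exist}(4) and (5). So $\mathcal{U}$ is also dense.
\end{proof}

\begin{thebibliography}{99}
\bibitem{af} F. J. Almgren, Jr., \emph{Almgren's Big Regularity Paper}, World Scientific, 2000.
\bibitem{bcl} H. Brezis, J.-M. Coron and E. H. Lieb, Harmonic maps with defects, \emph{Comm. Math. Phys.} 107 (1986), 649--705.
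\bibitem{cz} D. R. Cheng and X. Zhou, Existence of classical minimal surfaces in 4 and 5-manifolds, arXiv:2606.24754.
\bibitem{ds1} C. De Lellis and E. Spadaro, $Q$-valued functions revisited, \emph{Mem. Amer. Math. Soc.} 211 (2011), no. 991.
\bibitem{ds2} C. De Lellis and E. Spadaro, Multiple valued functions and integral currents, \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5) 14 (2015), 1239--1269.
\bibitem{eg} L. C. Evans and R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.
\bibitem{ex} \emph{Existence and generic density of minimal surfaces in high codimension}, preprint, arXiv:2612.50349.
\bibitem{ggz} M. Gianocca, A. Guerra and D. Ziener, Minimizing tangent maps into complex projective space, arXiv:2610.13214.
\bibitem{gw} S. Gudmundsson and J. C. Wood, Multivalued harmonic morphisms, \emph{Math. Scand.} 73 (1993), 127--155.
\bibitem{hl} R. Harvey and H. B. Lawson, Jr., Calibrated geometries, \emph{Acta Math.} 148 (1982), 47--157.
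\bibitem{he} J. Hersch, Quatre propri\'et\'es isop\'erim\'etriques de membranes sph\'eriques homog\`enes, \emph{C. R. Acad. Sci. Paris} 270 (1970), A1645--A1648.
\bibitem{hi} J. Hirsch, Partial H\"older continuity for $Q$-valued energy minimizing maps, \emph{Comm. Partial Differential Equations} 41 (2016); arXiv:1402.2651.
\bibitem{hsv} J. Hirsch, S. Stuvard and D. Valtorta, Rectifiability of the singular set of multiple-valued energy minimizing harmonic maps, \emph{Trans. Amer. Math. Soc.} 371 (2019); arXiv:1708.02116.
\bibitem{kr} J. Krantz, Partial regularity of stable stationary harmonic maps into compact Lie groups, arXiv:2609.35731.
\bibitem{lr} G. Lawlor, A sufficient criterion for a cone to be area-minimizing, \emph{Mem. Amer. Math. Soc.} 91 (1991), no. 446.
\bibitem{la} H. B. Lawson, Jr., Complete minimal surfaces in $S^3$, \emph{Ann. of Math.} 92 (1970), 335--374.
\bibitem{li} X. Li, Optimal regularity of stable harmonic maps to spheres, arXiv:2608.20272.
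\bibitem{lin} F.-H. Lin, A remark on the map $x/|x|$, \emph{C. R. Acad. Sci. Paris S\'er. I} 305 (1987), 529--531.
\bibitem{lw} F.-H. Lin and C. Y. Wang, Stable stationary harmonic maps to spheres, \emph{Acta Math. Sin. (Engl. Ser.)} 22 (2006), 319--330.
\bibitem{mi} J. Milnor, On Latt\`es maps, in \emph{Dynamics on the Riemann Sphere}, Eur. Math. Soc., 2006, 9--43.
\bibitem{mo} J. D. Moore, \emph{Introduction to Global Analysis: Minimal Surfaces in Riemannian Manifolds}, Grad. Stud. Math. 187, Amer. Math. Soc., 2017; see also arXiv:1012.3906.
\bibitem{na} D. Nance, Sufficient conditions for a pair of $n$-planes to be area-minimizing, \emph{Math. Ann.} 279 (1987), 161--164.
\bibitem{pi} J. T. Pitts, \emph{Existence and Regularity of Minimal Surfaces on Riemannian Manifolds}, Princeton Univ. Press, 1981.
\bibitem{sau} J. Sacks and K. Uhlenbeck, The existence of minimal immersions of 2-spheres, \emph{Ann. of Math.} 113 (1981), 1--24.
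\bibitem{su1} R. Schoen and K. Uhlenbeck, A regularity theory for harmonic maps, \emph{J. Differential Geom.} 17 (1982), 307--335.
\bibitem{su2} R. Schoen and K. Uhlenbeck, Regularity of minimizing harmonic maps into the sphere, \emph{Invent. Math.} 78 (1984), 89--100.
\bibitem{w1} B. White, On the bumpy metrics theorem for minimal submanifolds, \emph{Amer. J. Math.} 139 (2017), 1149--1155.
\bibitem{w2} B. White, Generic transversality of minimal submanifolds and generic regularity of two-dimensional area-minimizing integral currents, arXiv:1901.05148.
\bibitem{wi} E. Witt, Zerlegung reeller algebraischer Funktionen in Quadrate. Schiefk\"orper \"uber reellem Funktionenk\"orper, \emph{J. Reine Angew. Math.} 171 (1934), 4--11.
\bibitem{wy} D. Wiygul, Minimal surfaces in the 3-sphere by stacking Clifford tori, \emph{J. Differential Geom.} 114 (2020), 467--549.
\bibitem{zh} W. Zhu, A regularity theory for multiple-valued Dirichlet minimizing maps, arXiv preprint, August 2006.
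\end{thebibliography}
\end{document}
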